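# Open mapping theorems for prox-regular multifunctions: the sharp dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a prox-regular multifunction $F:X\rightrightarrows Y$ whose range has nonempty interior must be metrically regular at some point. For nonzero separable Hilbert spaces we give a complete answer, which depends only on the dimensions. If $\dim Y=1$, the answer is yes. If $2\le\dim Y<\infty$, it is yes exactly when $\dim X\le4$. If $\dim Y=\infty$, it is yes exactly when $\dim X\le2$, and this bound becomes $3$ for weakly convex multifunctions and $4$ for composite-convex ones. Within these bounds, the equation $b\in F(x)$ has a metrically regular solution for every $b\in F(X)$ outside a meagre set. Beyond them, there are surjective multifunctions that are metrically regular nowhere. We also show that Sard's theorem, with a meagre set of critical values, holds for all prox-regular multifunctions exactly when $\dim X\le2$.

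*Keywords:* metric regularity, metric subregularity, prox-regularity, weak convexity, Robinson–Ursescu theorem, Sard theorem

*MSC:* 49J53, 49J52, 58K05, 90C31

## 1. Introduction

Prox-regularity is a standard second-order substitute for convexity in variational analysis. This paper determines how much of the open mapping theorem survives the substitution.

A closed multifunction $F:X\rightrightarrows Y$ is *metrically regular* at $(a,b)\in\mathrm{Gr}(F)$ if, for some $\tau>0$,
$$d(x,F^{-1}(y))\le\tau d(y,F(x))\quad\text{for all }(x,y)\text{ near }(a,b).$$
If this is required only for $y=b$, the generalized equation
$$\text{(GE)}\qquad b\in F(x)$$
is *metrically subregular* at $a$. In the convex case, Robinson [14] and Ursescu [16] showed that regularity follows from solvability alone.

**Theorem RU.** *A closed convex multifunction $F$ between Banach spaces is metrically regular at $(a,b)\in\mathrm{Gr}(F)$ if and only if $b\in\mathrm{int}F(X)$.*

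Zheng and Ng [20] studied prox-regular multifunctions, together with the subclasses of weakly convex and composite-convex multifunctions. Their counterpart of Theorem RU is the following [20, Theorem 4.1].

**Result I.** *Let $F$ be a closed multifunction between Hilbert spaces, prox-regular at $(a,b)$ with constants $\sigma,\delta$. Then $F$ is metrically regular at $(a,b)$ if and only if $B(b,\beta)\subset F(B(a,\gamma))$ for some $\gamma\in(0,\delta/3)$ and $\beta\in(0,\delta)$ with $\beta>\sigma(4\gamma^2+\beta^2)$.*

Related criteria appear in [1, 19], and Jourani [7] extended Theorem RU under a paraconvexity assumption on the inverse $F^{-1}$.

The condition in Result I is quantitative, and the function $x\mapsto x^3$ shows that it cannot be replaced by $b\in\mathrm{int}F(X)$. That function, however, fails at only one value. This suggests a question that appears not to have been considered: *if a prox-regular multifunction has a range with nonempty interior, must it be metrically regular somewhere?*

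We answer it for each of the three classes of [20], for nonzero separable Hilbert spaces. For a class $\mathcal K$, define $n(\mathcal K,Y)$ by the following table.

| class $\mathcal K$ | $\dim Y=1$ | $2\le\dim Y<\infty$ | $\dim Y=\infty$ |
|---|:-:|:-:|:-:|
| prox-regular ($\mathcal P$) | $\infty$ | $4$ | $2$ |
| weakly convex ($\mathcal W$) | $\infty$ | $4$ | $3$ |
| composite-convex ($\mathcal C$) | $\infty$ | $4$ | $4$ |

Theorem 5.1 shows that the answer is yes exactly when $\dim X\le n(\mathcal K,Y)$. In that case (GE) has a metrically regular solution for all $b\in F(X)$ outside a meagre set, which is also Lebesgue null when $\dim Y<\infty$. Otherwise the class contains a surjective multifunction that is metrically regular nowhere.

Theorem 5.2 treats the stronger conclusion that *every* solution is regular for generic $b$. There the bound is $\dim X\le2$ in all nine cases. The two theorems reveal an abrupt change. For a prox-regular $F:\mathbb R^2\rightrightarrows\ell^2$, all solutions are regular for generic $b$. A prox-regular $F:\mathbb R^3\rightrightarrows\ell^2$ can be onto without having a single regular point.

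The closest earlier results are of Sard type. Ioffe [6] proved Sard's theorem for tame multifunctions between Euclidean spaces. For single-valued maps of finite smoothness, sharp estimates of critical values are due to Bates [2, 3] and Moreira [11]. See also Pavlica and Zajíček [12] for d.c. functions on the plane. Our finite-dimensional counterexample is a version of those of Whitney [18], Kaufman [9] and Bates [2].

We assume no definability, and our graphs need not be manifolds. Moreover, when $\dim Y=\infty$, regularity can fail without any normal vector at the point witnessing the failure. This is the source of the three different numbers in the last column.

Section 3 proves the positive results, Section 4 constructs the counterexamples, and Section 5 combines them.

## 2. Preliminaries

Throughout, $X$ and $Y$ are nonzero separable real Hilbert spaces, $X\times Y$ carries its Hilbert norm, and $\pi(x,y):=y$. We write $B(x,r)$ for an open ball and $B_Y$ for the closed unit ball. The proximal normal cone $N(A,z)$ consists of those $z^*$ for which, with some constant $M$, one has $\langle z^*,z'-z\rangle\le M\|z'-z\|^2$ for all $z'\in A$ near $z$.

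Let $F:X\rightrightarrows Y$ have closed graph $A$. The three classes are defined as follows.

**(a)** $F\in\mathcal P$ if each point of $A$ is the center of a closed ball $W$ such that, for some $\sigma=\sigma'>0$,
$$\langle x^*,x'-x\rangle+\langle y^*,y'-y\rangle\le\|(x^*,y^*)\|\big(\sigma\|x'-x\|^2+\sigma'\|y'-y\|^2\big)\tag{2.1}$$
whenever $(x,y),(x',y')\in A\cap W$ and $(x^*,y^*)\in N(A,(x,y))$.

**(b)** $F\in\mathcal W$ if each $(a,b)\in A$ admits $\sigma>0$ and a neighborhood $V$ of $b$ such that, for all $x,u$ near $a$ and $t\in[0,1]$,
$$t(F(x)\cap V)+(1-t)(F(u)\cap V)\subset F(tx+(1-t)u)+\sigma t(1-t)\|x-u\|^2B_Y.$$

**(c)** $F\in\mathcal C$ if $F=G\circ g$, where $E$ is a Banach space, $G:E\rightrightarrows Y$ is closed and convex, $g:X\to E$ has a locally Lipschitz derivative, and
$$\mathbb R_+(\mathrm{dom}\,G-g(a))-g'(a)(X)=E\qquad\forall a\in\mathrm{dom}\,F.\tag{2.2}$$

By [20, Section 3], $\mathcal W\cup\mathcal C\subset\mathcal P$. The same section shows that (2.1) holds with $\sigma'=0$ when $F\in\mathcal W$, and that the proximal, Fréchet and Clarke normal cones to $A$ coincide when $F\in\mathcal P$. All three classes contain the closed convex multifunctions and the $C^2$ maps.

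Let $R(F)$ be the set of $b$ such that $F$ is metrically regular at $(a,b)$ for some $a\in F^{-1}(b)$. This set is open. Let $S(F)\supset R(F)$ be the set of $b$ such that (GE) is metrically subregular at some solution.

We call a subset of $Y$ *negligible* if it is covered by countably many closed sets that have empty interior and, when $\dim Y<\infty$, Lebesgue measure zero. We shall use two simple facts repeatedly.

- A closed set that meets every translate of a fixed nonzero finite-dimensional subspace in a null subset of that translate is negligible.
- If $\dim X<\infty$, then $\pi$ maps closed bounded sets onto closed sets.

The first lemma is the coderivative criterion for metric regularity [10, Section 4.1].

**Lemma 2.1.** *Let $H$ be a closed multifunction between Hilbert spaces and let $c>0$. Suppose that $\|x^*\|\ge c\|y^*\|$ for every Fréchet normal $(x^*,y^*)$ to $\mathrm{Gr}(H)$ at every graph point near $\bar z\in\mathrm{Gr}(H)$. Then $H$ is metrically regular at $\bar z$.*

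The next two lemmas relate prox-regularity to approximate midpoints. They are classical in substance (cf. [5, 17]).

**Lemma 2.2.** *Let (2.1) hold around $\bar z\in A$ with $\sigma'\le\sigma$. For all $p,q\in A$ near $\bar z$, some $z\in A$ satisfies $\|z-(p+q)/2\|\le3\sigma\|p-q\|^2$.*

**Proof.** We may assume that $m:=(p+q)/2\notin A$. By [20, Proposition 2.1], there are $z\in A$ and a unit vector $z^*\in N(A,z)$ with
$$\|m-z\|\le2\min\{\langle z^*,m-z\rangle,\ d(m,A)\}.$$
Thus $\|m-z\|\le\|p-q\|$, and $z$ is near $\bar z$. By (2.1),
$$\|m-z\|\le\sigma(\|p-z\|^2+\|q-z\|^2)=\sigma\big(2\|m-z\|^2+\tfrac12\|p-q\|^2\big)\le3\sigma\|p-q\|^2.\qquad∎$$

**Lemma 2.3.** *Let $\Omega$ be a closed subset of a Hilbert space and $\kappa>0$. Let $p,q\in\Omega$ satisfy $0<\ell:=\|p-q\|\le1/(16\kappa)$, and suppose that*
$$d((u+v)/2,\Omega)\le\kappa\|u-v\|^2\qquad\forall u,v\in\Omega\cap B(p,2\ell).$$
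*Then $p$ and $q$ are joined by a $2\ell$-Lipschitz path $\gamma:[0,1]\to\Omega$, and*
$$\langle z^*,q-p\rangle\le19\kappa\|z^*\|\ell^2\qquad\forall z^*\in N(\Omega,p).$$

**Proof.** Put $\ell_0=\ell$ and $\ell_{k+1}=\ell_k/2+2\kappa\ell_k^2$. Then $\ell_k\le(5/8)^k\ell$, and
$$2^k\ell_k=\ell\prod_{i<k}(1+4\kappa\ell_i)\le e^{2/3}\ell<2\ell.$$
Set $\gamma(0)=p$ and $\gamma(1)=q$. Suppose that $\gamma$ is defined at the multiples of $2^{-k}$, with consecutive values at most $\ell_k$ apart. These values lie in $B(p,2\ell)$. Between two consecutive values insert a point of $\Omega$ within $2\kappa\ell_k^2$ of their midpoint. The new gaps are at most $\ell_{k+1}$. This process defines a $2\ell$-Lipschitz map on the dyadic rationals, which extends to the required path.

For $q_k:=\gamma(2^{-k})$ we have $\|2(q_{k+1}-p)-(q_k-p)\|\le4\kappa\ell_k^2$. Hence
$$\langle z^*,q-p\rangle\le2^k\langle z^*,q_k-p\rangle+4\kappa\|z^*\|\sum_{i<k}2^i\ell_i^2.$$
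The first term on the right is at most $M2^k\ell_k^2$ for large $k$, and this tends to $0$. The sum is at most $32\ell^2/7$. ∎

The following density argument is familiar from the Morse–Sard literature (cf. [3, 11]).

**Lemma 2.4.** *Let $D\subset\mathbb R^n$ be compact and $n\le2j$. If $\varphi:D\to\mathbb R^j$ satisfies $\|\varphi(x)-\varphi(x')\|\le M\|x-x'\|^2$ on $D$, then $\varphi(D)$ is null.*

**Proof.** We may assume that $n=2j$. The part of $D$ in a ball of radius $r$ is mapped into a set of measure $O(r^n)$, so $\varphi$ maps null sets to null sets.

Fix $k\in\mathbb N$ and a density point $x$ of $D$. If $x'\in D\setminus\{x\}$ is close enough to $x$, every point of the segment $[x,x']$ is within $\|x'-x\|/k$ of $D$. Thus $x$ and $x'$ are joined in $D$ by $k$ steps of length at most $3\|x'-x\|/k$. Consequently
$$\|\varphi(x')-\varphi(x)\|\le9M\|x'-x\|^2/k.$$
By Vitali's theorem, almost all of $D$ is covered by disjoint balls of radii $r_i\le1$, centered at density points, on which this estimate holds. The sum $\sum r_i^n$ is bounded independently of $k$. Hence $\varphi(D)$ has measure $O(k^{-j})$, and we let $k\to\infty$. ∎

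**Lemma 2.5.** *Let $F$ be closed and $\dim X<\infty$. For all $b$ outside a meagre set, $F$ is metrically regular at $(a,b)$ whenever (GE) is metrically subregular at $a\in F^{-1}(b)$.*

**Proof.** For $U$ in a countable base of $X$ and $\tau\in\mathbb N$, put
$$\Lambda(U,\tau):=\{b:\ d(x,F^{-1}(b))\le\tau d(b,F(x))\ \ \forall x\in U\}.$$
By local compactness of $X$, the function $b\mapsto d(x,F^{-1}(b))$ is lower semicontinuous, so $\Lambda(U,\tau)$ is closed. Subregularity at $a$ places $b$ in some $\Lambda(U,\tau)$ with $a\in U$. If $b$ is interior to this set, then $F$ is metrically regular at $(a,b)$. The boundaries of the sets $\Lambda(U,\tau)$ form the required meagre set. ∎

## 3. Singular points of a prox-regular multifunction

In this section $F\in\mathcal P$ and $A=\mathrm{Gr}(F)$. Let $\Sigma$ be the set of points of $A$ at which $F$ is not metrically regular. For $z\in A$, put
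$$K(z):=\{\nu\in Y:\ (0,\nu)\in N(A,z)\}.$$

**Definition 3.1.** A sequence $\{\nu_k\}$ of unit vectors in $Y$ is *singular at* $z\in A$ if there are $z_k\to z$ in $A$ and $x_k^*\to0$ with $(x_k^*,\nu_k)\in N(A,z_k)$. We denote by $\Sigma_\infty$ the set of points of $A$ admitting a weakly null singular sequence. We denote by $\Sigma_j$ the set of $z\in A$ for which $K(z)$ contains $j$ linearly independent vectors.

Suppose that $\{\nu_k\}$ is singular at $z=(x,y)$, and that $z$ is interior to a ball $W$ on which (2.1) holds. Since $W$ is bounded, there are $\varepsilon_k\to0$ with
$$\langle\nu_k,y'-y\rangle\le\sigma\|x'-x\|^2+\sigma'\|y'-y\|^2+\varepsilon_k\qquad\forall(x',y')\in A\cap W.\tag{3.1}$$
In particular, every weak cluster point of $\{\nu_k\}$ lies in $K(z)$. By Lemma 2.1, each point of $\Sigma$ admits a singular sequence. Therefore
$$\Sigma\subset\Sigma_1\cup\Sigma_\infty.\tag{3.2}$$
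The set $\Sigma_\infty$ is empty when $\dim Y<\infty$. It is always closed, by a diagonal argument, because the weak topology of $B_Y$ is metrizable.

**Proposition 3.1.** *If $\dim X\le2j$, then $\pi(\Sigma_j)$ is negligible.*

**Proof.** Take linearly independent vectors $e_1,\dots,e_j$ from a fixed countable dense subset of $Y$, and let $V$ be their span. Take a rational $c>0$ such that
$$\max_i|\langle e_i,v\rangle|\ge2c\|v\|\qquad\forall v\in V.$$
Put
$$D:=\{z\in A:\ K(z)\cap(e_i+cB_Y)\ne\emptyset\ \text{ for }i=1,\dots,j\}.$$
These countably many sets cover $\Sigma_j$, since the best constant $c$ is positive and depends continuously on the independent tuple. Each $D$ is closed, by (2.1) and weak compactness.

Let $M:=c+\max_i\|e_i\|$. By separability, it suffices to show that $\pi(D\cap W)$ is negligible when (2.1) holds on the closed ball $W$ and $M\sigma\,\mathrm{diam}\,W\le c/2$.

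Let $(x,y),(x',y')\in D\cap W$ with $y'-y\in V$. After interchanging the two points if necessary, we have $\langle e_i,y'-y\rangle\ge2c\|y'-y\|$ for some $i$. Choose $\nu\in K(x,y)\cap(e_i+cB_Y)$. Then
$$c\|y'-y\|\le\langle\nu,y'-y\rangle\le M\sigma\|x'-x\|^2+\tfrac c2\|y'-y\|.$$
Thus, for each $y_0$, the compact set $D\cap W\cap(X\times(y_0+V))$ is the graph of a map satisfying the hypothesis of Lemma 2.4. The closed set $\pi(D\cap W)$ therefore meets every translate of $V$ in a null set. ∎

The next proof perturbs a point in many almost orthogonal directions at once. The same mechanism underlies the rate $N^{-1/2}$ for coverings of a Hilbert ball by $N$ convex sets, studied by Raja [13] and by Kania and Maślany [8].

**Proposition 3.2.** *Suppose that $\dim X\le2$, or that $F\in\mathcal W$ and $\dim X\le3$. Then $\pi(\Sigma_\infty)$ is negligible.*

**Proof.** We may assume that $\dim Y=\infty$. Let $n=\dim X$. Fix a point of $A$ and a ball $W$ around it satisfying (2.1), with $\sigma'=0$ if $F\in\mathcal W$. Choose a neighborhood $Q\times B\subset\mathrm{int}\,W$ of that point, where $B$ is a closed ball and $Q$ is a closed cube of diameter $\delta<1/(16\sigma)$. Put $D:=\Sigma_\infty\cap(Q\times B)$. It suffices to show that the closed set $\pi(D)$ has empty interior.

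Suppose that $B(b,\rho)\subset\pi(D)$. Divide $Q$ into $N=q^n$ congruent cubes $Q_i$ of diameter $r=\delta/q$, and put
$$s:=4\sigma r^2,\qquad L:=2s\sqrt N=8\sigma\delta^2q^{n/2-2}.$$
Since $n\le3$, we can fix $q$ so large that $L<\rho$.

Let $I$ be the set of indices $i$ for which there is $(x_i,y_i)\in D$ with $x_i\in Q_i$ and $\|y_i-b\|\le L$. Fix one such point for each $i\in I$, together with a weakly null singular sequence at it. By (3.1), we can successively choose a term $\nu_i$ of each sequence so that
$$\langle\nu_i,y-y_i\rangle\le\sigma\|x-x_i\|^2+\sigma'\|y-y_i\|^2+s/8\qquad\forall(x,y)\in D,\tag{3.3}$$
$$|\langle\nu_i,b-y_i\rangle|\le s/8,\qquad|\langle\nu_i,\nu_l\rangle|\le1/(8N)\quad(l\ne i).$$

The point $y:=b+s\sum_{i\in I}\nu_i$ satisfies $\|y-b\|\le L<\rho$. Hence $(x,y)\in D$ for some $x$. If $x\in Q_i$, then $i\in I$ by the definition of $I$. Now $\langle\nu_i,y-y_i\rangle\ge3s/4$, whereas (3.3) gives
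$$\langle\nu_i,y-y_i\rangle\le\sigma r^2+4\sigma'L^2+s/8=3s/8+16\sigma'Ns^2.$$
Consequently
$$3/8\le16\sigma'Ns=64\sigma\sigma'\delta^2q^{n-2}.$$
This is impossible if $\sigma'=0$. It is also impossible if $n\le2$, because $64\sigma^2\delta^2<1/4$. ∎

**Proposition 3.3.** *Let $F\in\mathcal C$ and $\dim X<\infty$. If $\Sigma_\infty\ne\emptyset$, then $F(X)$ is negligible. In particular, $\pi(\Sigma_\infty)$ is always negligible.*

**Proof.** Let $\{\nu_k\}$ be a weakly null singular sequence at $(a,b)$, with associated $z_k=(x_k,y_k)$ and $x_k^*$. For a suitable $M_k$, the point $z_k$ locally minimizes the smooth function
$$z\mapsto-\langle(x_k^*,\nu_k),z\rangle+M_k\|z-z_k\|^2$$
subject to $(g(x),y)\in\mathrm{Gr}(G)$. Condition (2.2) gives Robinson's constraint qualification for this problem. The Lagrange multiplier rule [4, Theorem 3.9] therefore provides $v_k^*\in E^*$ with $x_k^*=g'(x_k)^*v_k^*$ and
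$$\langle v_k^*,u-g(x_k)\rangle+\langle\nu_k,y-y_k\rangle\le0\qquad\forall(u,y)\in\mathrm{Gr}(G).\tag{3.4}$$

Put $\eta_k:=\|g(x_k)-g(a)\|+\|g'(x_k)-g'(a)\|$, so that $\eta_k\to0$. By (2.2), any $v\in E$ can be written as $v=t(u-g(a))-g'(a)h$, with $t\ge0$, $h\in X$ and $(u,y)\in\mathrm{Gr}(G)$ for some $y$. Then (3.4) gives
$$\langle v_k^*,v\rangle\le t\langle\nu_k,y_k-y\rangle-\langle x_k^*,h\rangle+(t+\|h\|)\eta_k\|v_k^*\|.\tag{3.5}$$
The first two terms on the right tend to $0$. Applying (3.5) to $\pm v$ and using the uniform boundedness principle, we see that $\|v_k^*\|/(1+\eta_k\|v_k^*\|)$ is bounded. Hence $\{v_k^*\}$ is bounded, and (3.5) shows that it is weak* null. It therefore tends to $0$ uniformly on compact sets.

Let $Q\subset X$ be compact. By (3.4),
$$\limsup_k\ \sup_{y\in F(Q)}\langle\nu_k,y-y_k\rangle\le0.$$
If $y_0+\rho B_Y\subset F(Q)$, the choice $y=y_0+\rho\nu_k$ gives $\rho\le0$. Thus the closed set $F(Q)$ has empty interior. Since $X$ is $\sigma$-compact and $\dim Y=\infty$, the result follows. ∎

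The remaining singular points can have a large image. We now show that almost all of their values are also attained at regular points.

**Proposition 3.4.** *Suppose that $\dim X<\infty$ or $\dim Y=1$. Then $\pi\big(A\setminus(\Sigma_2\cup\Sigma_\infty)\big)\setminus R(F)$ is negligible.*

**Proof.** Let $\bar z\in A\setminus(\Sigma_2\cup\Sigma_\infty)$, and choose a unit vector $e$ with $K(\bar z)\subset\mathbb Re$. There are $c>0$ and an open neighborhood $U$ of $\bar z$ such that
$$\|x^*\|+|\langle y^*,e\rangle|\ge c\|y^*\|\qquad\forall z\in A\cap U,\ (x^*,y^*)\in N(A,z).\tag{3.6}$$
Otherwise there would be a singular sequence at $\bar z$ with $\langle\nu_k,e\rangle\to0$. Its weak cluster points would lie in $K(\bar z)\cap e^\perp=\{0\}$, contrary to $\bar z\notin\Sigma_\infty$.

Applying (3.6) to singular sequences and passing to a weak cluster point, we obtain
$$z\in\Sigma\cap U\ \Longrightarrow\ \langle\nu,e\rangle\ne0\text{ for some }\nu\in K(z).\tag{3.7}$$

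Let $P$ be the orthogonal projection of $Y$ onto $e^\perp$. For $w\in e^\perp$, put $A_w:=\{z\in A:P\pi(z)=w\}$. Regard $A$ as the graph of a multifunction from $X\times\mathbb Re$ to $e^\perp$. By (3.6) and Lemma 2.1, this multifunction is metrically regular at $\bar z$. Hence, for some $\tau>0$,
$$d(z,A_w)\le\tau\|P\pi(z)-w\|\quad\text{for }z\in A\text{ near }\bar z\text{ and }w\text{ near }P\pi(\bar z).$$
Together with Lemma 2.2, this yields $\rho>0$ such that $B(\bar z,\rho)\subset U$ and, for every $w$,
$$d((p+q)/2,A_w)\le\kappa\|p-q\|^2\qquad\forall p,q\in A_w\cap B(\bar z,\rho),$$
where $\kappa:=3\sigma(1+\tau)$.

Let $W_0$ be the closed ball with center $\bar z$ and radius $r>0$, where $5r<\rho$ and $32\kappa r\le1$. By Lemma 2.3, any two points of $A_w\cap W_0$ are joined by a Lipschitz path $\gamma$ in $A_w\cap U$. Write $\pi(\gamma(s))=w+h(s)e$.

Since $h$ is Lipschitz, it maps the set where $h'$ vanishes or does not exist onto a null set. Thus almost every $t$ between $h(0)$ and $h(1)$ has the form $h(s)$, with $0<s<1$ and $h'(s)\ne0$.

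For such an $s$, we claim that $\gamma(s)\notin\Sigma$. Otherwise (3.7) would provide $\nu$ with $\langle\nu,e\rangle\ne0$ and
$$\langle\nu,e\rangle\,(h(s')-h(s))\le M|s'-s|^2$$
for some $M$ and all $s'$ near $s$. As $s'$ may lie on either side of $s$, this forces $h'(s)=0$, a contradiction.

Hence, on each line parallel to $e$, almost every point of the interval spanned by $\pi(A_w\cap W_0)$ belongs to $R(F)$. If $\dim X<\infty$, the set $\pi(A\cap W_0)\setminus R(F)$ is closed, and so it is negligible. If $\dim Y=1$, it lies in the closed null set $J\setminus R(F)$, where $J$ is the closed interval spanned by $\pi(A\cap W_0)$. Countably many of the balls $W_0$ cover $A\setminus(\Sigma_2\cup\Sigma_\infty)$, and the result follows. ∎

## 4. Surjective multifunctions without metric regularity

We begin with the finite-dimensional examples. They are of the type constructed in [2, 9, 18], and a short proof is included for completeness.

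**Proposition 4.1.** *Let $m\in\{1,2\}$ and $n=2m+1$. There is a $C^2$ map $f:\mathbb R^n\to\mathbb R^m$ such that $\mathrm{rank}\,f'\le1$ everywhere and $f(\{f'=0\})=\mathbb R^m$.*

**Proof.** Divide $Q=[-1,1]^n$ into $5^{mn}$ congruent cubes with centers $c_i$. Divide $Q'=[-1,1]^m$ into the same number of cubes $d_i+\mu Q'$, where $\mu=5^{-n}$. Let $\lambda=5^{-m}/2$. Choose disjointly supported smooth functions $\chi_i$ that vanish outside $Q$ and equal $1$ on $c_i+\lambda Q$.

Consider the Banach space of $C^2$ maps $\mathbb R^n\to\mathbb R^m$ vanishing outside $Q$, normed by $\sup\|f''\|$. On it define
$$(Tf)(x):=\sum_i\chi_i(x)d_i+\mu\sum_if\big((x-c_i)/\lambda\big).$$
This is a contraction with constant $\mu/\lambda^2=4/5$. On $c_i+\lambda Q$, the derivative of $Tf$ is a multiple of a value of $f'$. Elsewhere it has rank at most one. So $T$ preserves the nonempty closed set of maps of rank at most one, and its fixed point $f_0$ belongs to that set.

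The compact set $\Gamma:=\{x\in Q:f_0'(x)=0\}$ contains $\partial Q$, and it contains $c_i+\lambda\Gamma$ for all $i$. Hence $f_0(\Gamma)\supset d_i+\mu f_0(\Gamma)$ for all $i$. The number $\sup_{y\in Q'}d(y,f_0(\Gamma))$ is therefore at most $\mu$ times itself, so $f_0(\Gamma)\supset Q'$. Finally, take $f(x):=\sum_{k\ge1}kf_0(x-3ke_1)$, where $e_1$ is the first coordinate vector. ∎

In the next example, surjectivity comes from the Hardy–Littlewood maximal theorem.

**Proposition 4.2.** *There is a closed multifunction $F:\mathbb R^4\rightrightarrows Y:=L^2(\mathbb R^4)$ with the following properties.*

*(i) For some $\sigma>0$ and all $x,u\in\mathbb R^4$ and $\lambda\in[0,1]$,*
$$\lambda F(x)+(1-\lambda)F(u)\subset F(\lambda x+(1-\lambda)u)+\sigma\lambda(1-\lambda)\|x-u\|^2B_Y.$$

*(ii) $F(\mathbb R^4)=Y$.*

*(iii) $F$ is metrically regular at no point of its graph.*

**Proof.** Let $\psi:\mathbb R^4\to[0,1]$ be smooth, with $\psi(t)=0$ for $\|t\|\le1$ and $\psi(t)=1$ for $\|t\|\ge2$. Put $\phi=\psi^2$ and $\phi_{j,x}(t)=\phi(2^j(t-x))$. Define
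$$p(x,\nu):=\sum_{j\in\mathbb Z}4^{-j}\|\phi_{j,x}\nu\|\in[0,\infty],\qquad F(x):=\{y:\ \langle y,\nu\rangle\le p(x,\nu)\ \ \forall\nu\in Y\}.$$
Since $p(x,\cdot)$ is sublinear and lower semicontinuous, it is the support function of the nonempty closed convex set $F(x)$.

(i) For a unit vector $h$, we have $\partial_h^2(\phi^2)=12\psi^2(\partial_h\psi)^2+4\psi^3\partial_h^2\psi$. This function vanishes outside $\{1<\|t\|<2\}$, and it is at most $M\phi$ for a constant $M>0$ independent of $h$.

Fix $\nu$ and put $a_j(x):=\|\phi_{j,x}\nu\|^2$, a smooth function of $x$. At a given $x$, set
$$\Delta_j:=\{t:\ 2^{-j}\le\|t-x\|<2^{1-j}\},$$
$$c_j:=\|\nu1_{\Delta_j}\|,\qquad d_j:=\|\phi_{j,x}\nu1_{\Delta_j}\|\le c_j,\qquad s_j:=\sum_{i\le j}c_i^2.$$
Then $a_j=s_{j-1}+d_j^2$. By the Cauchy–Schwarz inequality, $\partial_h^2a_j\le M4^jc_jd_j$. For $\varepsilon>0$, the function $d\mapsto d/\sqrt{s_{j-1}+d^2+\varepsilon}$ is increasing. Therefore
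$$4^{-j}\partial_h^2\sqrt{a_j+\varepsilon}\le\frac{Mc_jd_j}{2\sqrt{s_{j-1}+d_j^2+\varepsilon}}\le\frac{Mc_j^2}{2\sqrt{s_j+\varepsilon}}\le M\Big(\sqrt{s_j+\varepsilon}-\sqrt{s_{j-1}+\varepsilon}\Big).$$
The right-hand sides telescope, and $s_j\le\|\nu\|^2$. Hence all second directional derivatives of $\sum_{|j|\le J}4^{-j}\sqrt{a_j+\varepsilon}$ along unit vectors are at most $M\|\nu\|$. Letting $\varepsilon\to0$ and then $J\to\infty$, we obtain, for $0<\lambda<1$,
$$\lambda p(x,\nu)+(1-\lambda)p(u,\nu)\le p(\lambda x+(1-\lambda)u,\nu)+\tfrac M2\lambda(1-\lambda)\|x-u\|^2\|\nu\|.\tag{4.1}$$
The right-hand set in (i) is convex, and it is closed because $B_Y$ is weakly compact. Thus (4.1) proves (i) with $\sigma=M/2$.

Inequality (4.1) also shows that $p(\cdot,\nu)$ is either identically $+\infty$ or finite everywhere. In the latter case it is semiconcave, hence continuous. It follows that $F$ is closed.

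(ii) Let $y\in Y$. By the weak type $(1,1)$ inequality [15, Chapter I], the maximal function of $y^2$ exceeds any given positive number only on a set of finite measure. Hence there is $x\in\mathbb R^4$ with
$$\|y1_{B(x,r)}\|\le r^2/16\qquad\forall r>0.$$
Using the annuli centered at this $x$, put $y_j:=y1_{\Delta_{j-1}}$. Then $y=\sum_jy_j$ and $\|y_j\|\le4^{-j}$, while $\phi_{j,x}=1$ on $\Delta_{j-1}$. Consequently
$$\langle y,\nu\rangle=\sum_j\langle y_j,\phi_{j,x}\nu\rangle\le p(x,\nu)\qquad\forall\nu\in Y,$$
and so $y\in F(x)$.

(iii) Given $a$ and $r>0$, take a unit vector $\nu$ supported in $B(a,r)$. For $x\in B(a,r)$, we have $\phi_{j,x}\nu=0$ unless $2^{-j}<2r$. Hence $p(x,\pm\nu)\le6r^2$, and $F(B(a,r))$ contains no ball of radius greater than $6r^2$. Metric regularity at $(a,b)$ would give $B(b,r/\tau)\subset F(B(a,r))$ for all small $r$, which is impossible. ∎

Allowing nonconvexity in the variable $y$ lowers the dimension once more.

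**Proposition 4.3.** *There is a closed multifunction $F:\mathbb R^3\rightrightarrows\ell^2$, with graph $A$, having the following properties.*

*(i) $\langle z^*,z'-z\rangle\le8\|z^*\|\,\|z'-z\|^2$ for all $z,z'\in A$ and $z^*\in N(A,z)$.*

*(ii) $F(\mathbb R^3)=\ell^2$.*

*(iii) $F$ is metrically regular at no point of its graph.*

**Proof.** We write $y_k$ for the coordinates of $y\in\ell^2$ and $e_k$ for the basis vectors. Choose points $\zeta_k=(\xi_k,u_k)\in\mathbb R^3\times\ell^2$ such that every point of $\mathbb R^3\times\ell^2$ is the limit of a subsequence, and
$$u_k\in\mathrm{span}\{e_1,\dots,e_{k-1}\}\qquad\forall k.\tag{4.2}$$
To do so, list each finitely supported rational point infinitely often, inserting zero terms to delay entries as necessary. Define
$$\rho_k(z):=\sqrt{1/k+\|z-\zeta_k\|^2},\qquad\omega_k(z):=\tfrac12\Big(\sqrt{1+\rho_k(z)^2}-1\Big),$$
$$F(x):=\Big\{y\in\ell^2:\ \sum_k\frac{y_k^2}{\omega_k(x,y)^2}\le1\Big\}.$$
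The graph is closed by Fatou's lemma. Direct calculation gives
$$\|\nabla\omega_k\|\le\tfrac12,\qquad\|\nabla\omega_k\|^2\le\omega_k,\qquad\|\nabla^2\omega_k\|\le\tfrac12,\tag{4.3}$$
$$\omega_k\le\rho_k^2/4,\qquad\omega_k^{-2}\le32\rho_k^{-4}+8\rho_k^{-2}.\tag{4.4}$$

(i) Suppose that $z\pm h\in A$, where $z=(x,y)$. The $k$th coordinate of $\pi(z\pm h)$ has the form $\omega_k(z\pm h)\alpha_k^\pm$, with $\|\alpha^\pm\|\le1$. Put
$$\alpha:=(\alpha^++\alpha^-)/2,\qquad\beta:=(\alpha^+-\alpha^-)/2.$$
The parallelogram law gives $\|\alpha\|\le1-\|\beta\|^2/2$. By Taylor's formula and (4.3),
$$y_k=\omega_k(z)\alpha_k+g_k\beta_k+r_k,$$
where $g_k:=\langle\nabla\omega_k(z),h\rangle$ and $\|(r_k)\|\le\|h\|^2/4$.

If $\beta\ne0$, then
$$|g_k|\le\sqrt{\omega_k(z)}\,\|h\|\le\omega_k(z)\frac{\|\beta\|}2+\frac{\|h\|^2}{2\|\beta\|}.$$
We may thus write $g_k=\omega_k(z)\theta_k+\eta_k$, with $|\theta_k|\le\|\beta\|/2$ and $|\eta_k|\le\|h\|^2/(2\|\beta\|)$. Set $\tilde\alpha_k:=\alpha_k+\theta_k\beta_k$. If $\beta=0$, set $\tilde\alpha:=\alpha$. In both cases $\|\tilde\alpha\|\le1$, and the map
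$$T(v):=\big(\omega_k(x,v)\tilde\alpha_k\big)_k$$
satisfies $\|T(y)-y\|\le\frac34\|h\|^2$.

By (4.3), $T$ maps $\ell^2$ into itself and is a contraction with constant $1/2$. Its fixed point $\tilde y$ belongs to $F(x)$, and $\|\tilde y-y\|\le\frac32\|h\|^2$. We have proved that
$$d((p+q)/2,A)\le\tfrac38\|p-q\|^2\qquad\forall p,q\in A.$$
Lemma 2.3 now gives (i) when $\|z'-z\|\le1/6$. For larger distances, (i) follows from the Cauchy–Schwarz inequality.

(ii) Fix $y\in\ell^2$ and put $t_k:=\sum_{l\ge k}y_l^2$. By (4.2),
$$\rho_k(x,y)^2\ge\|x-\xi_k\|^2+t_k.$$
For $t,R>0$ and $\xi\in\mathbb R^3$, we have
$$\int_{\mathbb R^3}\frac{dx}{(\|x-\xi\|^2+t)^2}=\frac{\pi^2}{\sqrt t},\qquad\int_{B(0,R)}\frac{dx}{\|x-\xi\|^2}\le4\pi R.$$
Moreover,
$$\sum_{y_k\ne0}\frac{y_k^2}{\sqrt{t_k}}\le2\sum_k\big(\sqrt{t_k}-\sqrt{t_{k+1}}\big)=2\|y\|.$$
Hence (4.4) yields
$$\int_{B(0,R)}\sum_k\frac{y_k^2}{\omega_k(x,y)^2}\,dx\le64\pi^2\|y\|+32\pi R\|y\|^2.$$
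For large $R$, this is less than the volume of $B(0,R)$. The integrand is therefore less than $1$ at some $x$, and then $y\in F(x)$.

(iii) Suppose that $F$ is metrically regular at $z=(a,b)$ with constant $\tau$. For every small $t>0$ and every $k$, there is $x$ with $b+te_k\in F(x)$ and $\|x-a\|\le2\tau t$. The definition of $F$ and (4.4) give
$$t-|b_k|\le\omega_k(x,b+te_k)\le\tfrac14\Big(1/k+\big(\|z-\zeta_k\|+(2\tau+1)t\big)^2\Big).$$
Let $k\to\infty$ along a subsequence with $\zeta_k\to z$. We obtain $t\le(2\tau+1)^2t^2/4$, which is false for small $t$. ∎

## 5. Metric regularity and subregularity for generalized equations

Let $\mathcal K$ be one of $\mathcal P,\mathcal W,\mathcal C$, and let $n(\mathcal K,Y)$ be given by the table in Section 1. We write $\mathcal K(X,Y)$ for the members of $\mathcal K$ from $X$ to $Y$.

The examples of Section 4 extend to larger spaces. Given $F_0\in\mathcal K(X_0,Y_0)$ and Hilbert spaces $X_1,Y_1$, possibly zero, define
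$$F(x_0,x_1):=F_0(x_0)\times Y_1.\tag{5.1}$$
Then $F\in\mathcal K(X_0\times X_1,Y_0\times Y_1)$. The distances in the definitions of metric regularity and subregularity are the same for $F$ as for $F_0$. Each property therefore holds for $F$ at a point exactly when it holds for $F_0$ at the corresponding point.

**Theorem 5.1.** *For nonzero separable Hilbert spaces $X$ and $Y$, the following statements are equivalent.*

*(i) $\dim X\le n(\mathcal K,Y)$.*

*(ii) For every $F\in\mathcal K(X,Y)$, the set $F(X)\setminus R(F)$ is negligible.*

*(iii) Every $F\in\mathcal K(X,Y)$ with $\mathrm{int}F(X)\ne\emptyset$ is metrically regular at some point of its graph.*

*(iv) Every $F\in\mathcal K(X,Y)$ with $F(X)=Y$ is metrically regular at some point of its graph.*

*(v) For every $F\in\mathcal K(X,Y)$ with $F(X)=Y$, the set $S(F)$ is not meagre.*

**Proof.** (i)⇒(ii). If $\dim Y=1$, then $\Sigma_2=\Sigma_\infty=\emptyset$, and Proposition 3.4 gives (ii).

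Otherwise $\dim X\le4$, so $\pi(\Sigma_2)$ is negligible by Proposition 3.1. The set $\pi(\Sigma_\infty)$ is empty if $\dim Y<\infty$. If $\dim Y=\infty$, it is negligible by Proposition 3.2 for the classes $\mathcal P$ and $\mathcal W$, and by Proposition 3.3 for $\mathcal C$. Proposition 3.4 accounts for the rest of $F(X)\setminus R(F)$.

Baire's theorem gives (ii)⇒(iii) and (ii)⇒(v), and (iii)⇒(iv) is immediate.

It remains to show that (iv) and (v) both fail when (i) fails. In that case $X$ and $Y$ are large enough to contain the domain and range spaces of one of the following surjective multifunctions $F_0\in\mathcal K$:

- the map $\mathbb R^5\to\mathbb R^2$ of Proposition 4.1, for any $\mathcal K$;
- the multifunction $\mathbb R^4\rightrightarrows L^2(\mathbb R^4)$ of Proposition 4.2, for $\mathcal K=\mathcal W$;
- the multifunction $\mathbb R^3\rightrightarrows\ell^2$ of Proposition 4.3, for $\mathcal K=\mathcal P$.

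Each satisfies $R(F_0)=\emptyset$. For the first, this is because its derivative is never onto. By Lemma 2.5, $S(F_0)$ is meagre. The extension (5.1) is then surjective, with $R(F)=\emptyset$ and $S(F)$ meagre. ∎

**Theorem 5.2.** *For nonzero separable Hilbert spaces $X$ and $Y$, the following statements are equivalent.*

*(i) $\dim X\le2$.*

*(ii) For every $F\in\mathcal K(X,Y)$ and all $b$ outside a negligible set, $F$ is metrically regular at $(a,b)$ for every $a\in F^{-1}(b)$.*

*(iii) For every $F\in\mathcal K(X,Y)$ and all $b$ outside a meagre set, (GE) is metrically subregular at each of its solutions.*

**Proof.** If (i) holds, then $\pi(\Sigma)$ is negligible by (3.2), Proposition 3.1 with $j=1$, and Proposition 3.2. This is (ii), which clearly implies (iii).

Suppose that $\dim X\ge3$, and take $f:\mathbb R^3\to\mathbb R$ from Proposition 4.1. Every $b\in\mathbb R$ is attained at a point where $f$ is not metrically regular. By Lemma 2.5, for all $b$ outside a meagre set, the equation $f(x)=b$ is not metrically subregular at that point. The extension (5.1) of $f$ therefore violates (iii). ∎

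**Remark.** Under condition (i) of Theorem 5.1, the open set $R(F)$ is dense in $\mathrm{int}F(X)$. This is the form in which Theorem RU survives.

The different thresholds also separate the classes of [20]. The weakly convex multifunction of Proposition 4.2 has no representation $G\circ g$ as in (c). The uniformly prox-regular multifunction of Proposition 4.3 belongs to neither $\mathcal W$ nor $\mathcal C$.

When $\dim Y=\infty$, we have proved only that the exceptional sets are meagre. We do not know whether they are Haar null.
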